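# A short proof of the learning rates for regularized Nyström subsampling in regression and ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Myleiko, Pereverzyev Jr. and Solodky showed that Nyström subsampling keeps the learning rates of regularized kernel methods under general source conditions. They treat the Tikhonov scheme and the schemes of high qualification by two separate arguments, both resting on perturbation inequalities for operator monotone functions. We derive both theorems from one deterministic estimate, whose proof consists of a two-term error decomposition and Duhamel's formula. No operator monotonicity or operator Lipschitz continuity is used, and regression and ranking are covered together. For high qualification, the argument also relaxes the condition on the subsample.

## 1. Introduction

A kernel method trained on $n$ observations works with an $n\times n$ Gram matrix, which is too expensive when $n$ is large. Nyström subsampling [13] restricts the method to the span of $m\ll n$ kernel sections. One then wants to know whether the learning rate survives this restriction.

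For kernel ridge regression this was established in [2, 10]. Myleiko, Pereverzyev Jr. and Solodky [8] passed to general source conditions $f\in\operatorname{Range}\varphi(T)$, where $T$ is the covariance operator of the kernel. Their Theorem 1 concerns the Tikhonov scheme. Their main result, Theorem 3, concerns ranking by an arbitrary scheme of sufficiently high qualification. Its proof follows [3, 7] in comparing $\varphi(T)$ with $\varphi(B)$, where $B$ is the projected empirical covariance operator. For this, $\varphi$ is factorized into an operator Lipschitz and an operator monotone part, and the resulting terms are estimated in two norms in turn.

Later, Lin and Cevher [5] obtained capacity dependent rates with smaller subsamples under Hölder source conditions. Targets outside the kernel space are studied in [6, 9] for the Tikhonov scheme, and in [12] for projected spectral algorithms under embedding and general source conditions. The work closest to ours in method is that of Gupta and Sivananthan [4], on regression without subsampling. They avoid $\varphi(B)$ by bounding the residual of the scheme by a negative power of $\alpha I+B$. They then split the exponent into an integer and a fractional part, treated by a telescoping sum and by the Cordes inequality.

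The aim of the present paper is a short proof of Theorems 1 and 3 of [8]. We borrow the negative power from [4], and the comparison of the empirical and the true norm from [10]. Our own step is to regard $V=P\varphi(T)$, where $P$ is the Nyström projection, as an approximate solution of $BV=VT$. The defect $BV-VT$ is the sum of a sampling error and a projection error, and it controls both terms of the error decomposition. To pass from this defect to functions of $B$ and $T$ we use Duhamel's formula, a classical tool for commutator estimates (see, e.g., [1]). The only results taken from the literature are two Bernstein inequalities.

Section 2 fixes the setting. Section 3 contains the basic estimate. In Sections 4 and 5 we deduce Theorems 1 and 3 of [8], respectively. The proof in Section 5 does not use Section 4.

## 2. Problem Settings

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn independently from a probability measure $\rho$ on $X\times[-M,M]$. Let $\mathsf K$ be a measurable kernel with $\mathsf K(x,x)\le\kappa^2$ and a separable reproducing kernel Hilbert space $\mathcal H$, and put $\mathsf K_x=\mathsf K(\cdot,x)$. We write $\|\cdot\|$ for the norm of $\mathcal H$ and for operator norms, and $\|\cdot\|_\rho$ for the norm of $L_2(X,\rho_X)$.

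The sampling operator $Su=(u(x_i))_{i=1}^n$ maps $\mathcal H$ to $\mathbb R^n$, where the Euclidean inner product is divided by $n$. With $u\otimes w=\langle w,\cdot\rangle u$, put

$$T=\mathbb E\,\mathsf K_x\otimes\mathsf K_x,\qquad \widehat T=S^*S=\frac1n\sum_{i=1}^n\mathsf K_{x_i}\otimes\mathsf K_{x_i}.$$

Both operators are non-negative with trace at most $\kappa^2$, and $\|u\|_\rho=\|T^{1/2}u\|$. We exclude the trivial case $T=0$. For any operator $A$ we abbreviate $A_\alpha=\alpha I+A$.

The two learning problems differ in the target $f$, assumed to lie in $\mathcal H$, and in the data vector $U$. Let $f_\rho(x)=\mathbb E(y|x)$ and $\bar y=n^{-1}\sum_i y_i$.

* In *regression*, $\mathcal E(u)=\mathbb E(y-u(x))^2$, $f=f_\rho$ and $U=(y_i)$. Here $Tf=\mathbb E\,y\mathsf K_x$.
* In *ranking*, $\mathcal E(u)=\mathbb E(y-y'-u(x)+u(x'))^2$ for independent pairs $(x,y)$ and $(x',y')$, while $f=f_\rho-\mathbb Ey$ and $U=(y_i-\bar y)$. Here $Tf=\mathbb E\,y\mathsf K_x-\mathbb Ey\,\mathbb E\mathsf K_x$.

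The excess risk equals $\|u-f\|_\rho^2$ in regression and $2\operatorname{Var}(u(x)-f(x))$ in ranking. So in both problems

$$\mathcal E(u)-\mathcal E(f)\le2\|u-f\|_\rho^2.\tag{1}$$

A regularization scheme of qualification $p$ is a family of functions $g_\alpha$, with residuals $r_\alpha(t)=1-tg_\alpha(t)$, such that for $0<t,\alpha\le\kappa^2$

$$|g_\alpha(t)|\le\tilde\gamma/\alpha,\qquad|r_\alpha(t)|\le\gamma_0,\qquad t^p|r_\alpha(t)|\le\gamma_p\alpha^p.$$

An index function $\varphi$ is continuous and nondecreasing on $[0,\kappa^2]$ and vanishes exactly at $0$. The qualification $p$ *covers* $\varphi(t)\sqrt t$ if $t^{p-1/2}/\varphi(t)$ is nondecreasing.

The letter $C$ stands for constants that may depend on $\mathsf K,\rho,\varphi$, the scheme and the constants in the hypotheses. They never depend on $n$, $\alpha$, the projection or the confidence level. The conditions on the scheme give

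$$|g_\alpha(t)|\le\frac{C}{\alpha+t},\qquad|r_\alpha(t)|\le C\Big(1+\frac t\alpha\Big)^{-p}.\tag{2}$$

Let $P$ be an orthogonal projection in $\mathcal H$. In the Nyström method its range is spanned by the sections $\mathsf K_{x_i}$ at $m$ subsampled points. The approximant studied in [8] is

$$\hat f=g_\alpha(B)Pb,\qquad\text{where}\quad B=P\widehat TP,\quad b=S^*U,$$

and the quality of the projection is measured by $\Delta=\|T^{1/2}(I-P)\|$.

Since $P$ commutes with $B$, we have $\hat f=P\hat f$. Since $B=(SP)^*SP$ and $Pb=(SP)^*U$, the value $g_\alpha(0)$ does not affect $\hat f$. We set it to zero, so that (2) holds at $t=0$ too. The same two identities and (2) give the crude bound

$$\|B_\alpha^{1/2}\hat f\|\le C\|B_\alpha^{-1/2}(SP)^*U\|\le CM.\tag{3}$$

We shall use the quantities $\mathcal N_x(\alpha)=\|T_\alpha^{-1/2}\mathsf K_x\|^2$ and

$$\mathcal N(\alpha)=\mathbb E\,\mathcal N_x(\alpha)\ \le\ \mathcal N_\infty(\alpha)=\sup_x\mathcal N_x(\alpha)\ \le\ \kappa^2/\alpha.$$

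Throughout, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. Dividing $\delta$ by a fixed number affects only constants, so we intersect a fixed number of events of confidence $1-\delta$ without comment.

In the following two Bernstein inequalities, $\xi_1,\dots,\xi_k$ are independent copies of a random element $\xi$ of a separable Hilbert space, and $c$ is an absolute constant.

**Proposition 1** ([11, Lemma 2]). *If $\|\xi\|\le L$ and $\mathbb E\|\xi\|^2\le\sigma^2$, then with confidence $1-\delta$*

$$\Big\|\frac1k\sum_{i=1}^k\xi_i-\mathbb E\xi\Big\|\le c\Big(\frac{L\ell}k+\sigma\sqrt{\frac\ell k}\Big).$$

**Proposition 2** ([10, Proposition 8]). *Let $Q=\mathbb E\,\xi\otimes\xi$ be of trace class, $\widehat Q=k^{-1}\sum_i\xi_i\otimes\xi_i$, $\lambda>0$ and $\|Q_\lambda^{-1/2}\xi\|^2\le L$. If*

$$k\ge c(1+L)\log\frac{1+\operatorname{tr}Q/\lambda}\delta,$$

*then with confidence $1-\delta$ we have $\|Q_\lambda^{-1/2}(Q-\widehat Q)Q_\lambda^{-1/2}\|\le1/2$, and hence $Q_\lambda\preceq2\widehat Q_\lambda$.*

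The statement in [10] assumes $\lambda\le\|Q\|$. This can always be arranged by appending to $\xi$ a coordinate $\pm\sqrt\lambda$ with an independent symmetric sign, which adds $1/2$ to $L$ and $\lambda$ to $\operatorname{tr}Q$.

## 3. Regularized projection under a general source condition

We measure the sampling error and the projection error by

$$\varepsilon=\|T_\alpha^{-1/2}(\widehat T-T)\|+\|T_\alpha^{-1/2}(b-Tf)\|,\qquad\omega=\|T^{1/2}(I-P)\varphi(T)\|.$$

The basic estimate is deterministic.

**Theorem 1.** *Let $f=\varphi(T)v$ with $v\in\mathcal H$, and let the qualification $p$ cover $\varphi(t)\sqrt t$. If*

$$T_\alpha\preceq2\widehat T_\alpha,\tag{4}$$

*then for every orthogonal projection $P$*

$$\|f-\hat f\|_\rho\le C\big(\sqrt\alpha\,\varphi(\alpha)+\varepsilon+\omega\big).$$

Its proof uses one elementary lemma.

**Lemma 1.** *Let $h(t)=(1+t/\alpha)^{-q}$ with $q>0$. For any bounded operator $V$ and $R=BV-VT$,*

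$$\sqrt\alpha\,\|h(B)V-Vh(T)\|\le(q+2\sqrt q)\,\|B_\alpha^{-1/2}R\|.$$

*Proof.* Differentiating $e^{-\tau B}Ve^{-(s-\tau)T}$ in $\tau$ gives Duhamel's formula

$$e^{-sB}V-Ve^{-sT}=-\int_0^se^{-\tau B}Re^{-(s-\tau)T}\,d\tau.$$

Since $(\alpha+t)^{1/2}e^{-\tau t}\le\sqrt\alpha+\tau^{-1/2}$ for $t\ge0$, the right-hand side has norm at most $(s\sqrt\alpha+2\sqrt s)\|B_\alpha^{-1/2}R\|$. Now average over $s$ with the gamma density $\alpha^qs^{q-1}e^{-\alpha s}/\Gamma(q)$. The mean of $e^{-st}$ is $h(t)$, the mean of $s$ is $q/\alpha$, and the mean of $\sqrt s$ is at most $\sqrt{q/\alpha}$. □

*Proof of Theorem 1.* Take $h$ as in Lemma 1 with $q=p-1/2$, which is positive by the covering condition. Monotonicity of $\varphi$ for $t\le\alpha$ and the covering condition for $t\ge\alpha$ give

$$h(t)\varphi(t)\le\varphi(\alpha).\tag{5}$$

On the range of $P$ the quadratic forms of $\widehat T$ and $B$ agree. Thus (4) yields

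$$\|u\|_\rho\le\|T_\alpha^{1/2}u\|\le\sqrt2\,\|B_\alpha^{1/2}u\|\qquad\text{for }u=Pu.\tag{6}$$

Hence $\|T_\alpha^{1/2}PB_\alpha^{-1/2}\|\le\sqrt2$, and passing to the adjoint we get

$$\|B_\alpha^{-1/2}Pw\|\le\sqrt2\,\|T_\alpha^{-1/2}w\|\qquad\text{for all }w\in\mathcal H.\tag{7}$$

Put $V=P\varphi(T)$. Its defect is

$$R=BV-VT=P(\widehat T-T)V-PT(I-P)\varphi(T),$$

so (7) gives

$$\|B_\alpha^{-1/2}R\|\le C(\varepsilon+\omega).\tag{8}$$

Since $Pf=Vv$ and $BVv=Rv+PTf$, we have the decomposition

$$Pf-\hat f=r_\alpha(B)Vv+g_\alpha(B)\big(Rv+P(Tf-b)\big).$$

Applying (6), (2) and (7), in this order, we obtain

$$\|Pf-\hat f\|_\rho\le C\big(\sqrt\alpha\,\|h(B)V\|+\|B_\alpha^{-1/2}R\|+\varepsilon\big).$$

By (5) we have $\|Vh(T)\|\le\varphi(\alpha)$, so Lemma 1 gives

$$\sqrt\alpha\,\|h(B)V\|\le\sqrt\alpha\,\varphi(\alpha)+C\|B_\alpha^{-1/2}R\|.$$

It remains to insert (8) and to add $\|f-Pf\|_\rho\le\omega\|v\|$. □

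The sampling error is estimated in the usual way.

**Lemma 2.** *In both learning problems, with confidence $1-\delta$,*

$$\varepsilon\le C\Big(\frac{\ell\sqrt{\mathcal N_\infty(\alpha)}}n+\sqrt{\frac{\ell\,\mathcal N(\alpha)}n}\Big)\qquad\text{and}\qquad\varepsilon\le C\sqrt{\frac\ell{n\alpha}}.$$

*Proof.* Let $k_x=T_\alpha^{-1/2}\mathsf K_x$, and write $[\xi]$ for the sample mean of $\xi$ minus its expectation. Then $T_\alpha^{-1/2}(\widehat T-T)=[k_x\otimes\mathsf K_x]$, and

$$T_\alpha^{-1/2}(b-Tf)=\begin{cases}[yk_x]&\text{in regression,}\\ [yk_x]-\bar y\,[k_x]-[y\,\mathbb Ek_x]&\text{in ranking.}\end{cases}$$

Each of the four variables in brackets has norm at most $C\sqrt{\mathcal N_\infty(\alpha)}$ and second moment at most $C\mathcal N(\alpha)$, where for $k_x\otimes\mathsf K_x$ we take the Hilbert–Schmidt norm. As $|\bar y|\le M$, Proposition 1 gives the first bound.

For $\ell\le n$ the second bound follows from the first. For $\ell>n$ it follows from $\varepsilon\le C\sqrt{\mathcal N_\infty(\alpha)}\le C/\sqrt\alpha$, which holds for every sample. □

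## 4. Nyström subsampling with the Tikhonov scheme

Two ways of subsampling are considered in [8, 10]. The *plain* method draws $m$ indices uniformly without replacement. The *ALS* (approximate leverage scores) method draws them independently, with probabilities $\pi_i$ proportional to numbers $\tilde l_i\in[l_i/d,\,d\,l_i]$. Here $d\ge1$ is fixed, and the leverage scores

$$l_i=n^{-1}\|\widehat T_\alpha^{-1/2}\mathsf K_{x_i}\|^2$$

are the diagonal entries of $SS^*(\alpha I+SS^*)^{-1}=S\widehat T_\alpha^{-1}S^*$. With a sufficiently large constant $C_0$, the hypotheses of [8, Theorem 1] read

$$\begin{aligned}&\text{plain:}&&m\ge C_0\,\ell\,\mathcal N_\infty(\alpha)\log(1/\alpha);\\&\text{ALS:}&&m\ge C_0\,\ell\,\mathcal N(\alpha)\log n,\qquad\alpha\ge C_0\,\ell\,n^{-1}\log n.\end{aligned}\tag{9}$$

The next statement is that theorem, without the assumption that $\varphi$ is operator monotone.

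**Theorem 2.** *Let $f\in\operatorname{Range}\varphi(T)$, where $\varphi^2$ is concave, and let $g_\alpha(t)=(\alpha+t)^{-1}$. Under (9), with confidence $1-\delta$,*

$$\|f-\hat f\|_\rho\le C\log\frac1\delta\,\Big(\sqrt\alpha\,\varphi(\alpha)+\sqrt{\frac{\mathcal N(\alpha)}n}\Big).$$

For $\alpha>1/2$ this is immediate from (3). So let $\alpha\le1/2$, in which case $\mathcal N(\alpha)\ge\|T\|/(1+\|T\|)$ is bounded away from zero. The bound on $\Delta$ in the following lemma is due to Rudi, Camoriano and Rosasco [10, Lemmas 6 and 7]. We include a proof along their lines for completeness.

**Lemma 3.** *Let $\alpha\le1/2$. Under (9), with confidence $1-\delta$, inequality (4) holds and $\Delta^2\le3\alpha$.*

*Proof.* We use Proposition 2 with $\lambda=\alpha$ and $\operatorname{tr}Q\le\kappa^2$. The logarithm there is at most $C\ell\log(1/\alpha)$, and in the ALS case at most $C\ell\log n$.

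First take $\xi=\mathsf K_x$, $L=\mathcal N_\infty(\alpha)$ and $k=n$. This is allowed by (9), because $n\ge m$ in the plain case and $L\le\kappa^2/\alpha$ in the ALS case. We obtain (4).

A plain subsample consists of $m$ independent draws from $\rho$. The same argument therefore gives $T_\alpha\preceq2\widehat Q_\alpha$ for its empirical covariance operator $\widehat Q$.

In the ALS case, apply Proposition 1 to $\mathcal N_x(\alpha)$, with $L=\kappa^2/\alpha$ and $\sigma^2=\kappa^2\mathcal N(\alpha)/\alpha$. Together with (4) and $\ell\le n\alpha$, it gives

$$\sum_jl_j\le\frac2n\sum_j\mathcal N_{x_j}(\alpha)\le C\mathcal N(\alpha).$$

Now condition on the sample and the scores, and let $\xi=\mathsf K_{x_i}/\sqrt{n\pi_i}$ with probability $\pi_i$. Then $Q=\widehat T$ and

$$\|\widehat T_\alpha^{-1/2}\xi\|^2=l_i/\pi_i\le d^2\sum_jl_j\le C\mathcal N(\alpha).$$

Proposition 2 with $k=m$ yields $\widehat T_\alpha\preceq2\widehat Q_\alpha$.

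In either case $T_\alpha\preceq4\widehat Q_\alpha$, and $\widehat Q$ vanishes on $\ker P$. Hence $\langle Tu,u\rangle\le3\alpha\|u\|^2$ for $u\in\ker P$. □

*Proof of Theorem 2.* By concavity, $t/\varphi^2(t)$ is nondecreasing. So the qualification $p=1$ covers $\varphi(t)\sqrt t$, and (5) reads $\varphi^2(t)\le\varphi^2(\alpha)(1+t/\alpha)$. On the event of Lemma 3,

$$\omega\le\Delta\,\|\varphi(T)(I-P)\|\le\Delta\,\varphi(\alpha)\sqrt{1+\Delta^2/\alpha}\le2\sqrt{3\alpha}\,\varphi(\alpha).$$

Either condition in (9) implies $\mathcal N_\infty(\alpha)\le Cn$. As $\mathcal N(\alpha)$ is bounded away from zero, Lemma 2 gives $\varepsilon\le C\ell\sqrt{\mathcal N(\alpha)/n}$. Theorem 1 completes the proof. □

## 5. Nyström subsampling with schemes of high qualification

We turn to the main theorem of [8]. Let $\Theta(t)=t\varphi(t)$.

**Theorem 3.** *Let $f\in\operatorname{Range}\varphi(T)$ with $\varphi(t)\le c_1\sqrt t$, let the qualification $p$ cover $\varphi(t)\sqrt t$, and let $\alpha=\Theta^{-1}(n^{-1/2})$. Then, in ranking as well as in regression, with confidence $1-\delta$ the bound*

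$$\mathcal E(\hat f)-\mathcal E(f)\le C\,\alpha\,\varphi^2(\alpha)\log\frac1\delta$$

*holds for all orthogonal projections $P$ with*

$$\Delta^2\le c_2\sqrt\alpha\,\varphi(\alpha).\tag{10}$$

This contains [8, Theorem 3]. There $\varphi=\psi_{Lip}\psi_{mon}$ with $\psi_{Lip}(t)\le t$ and $\psi_{mon}\le1$, so that $\varphi(t)\le t\le\kappa\sqrt t$. The assumption $\Delta\le\varphi(\alpha)$ made there then implies (10) with $c_2=\kappa$.

*Proof.* Since $\varphi(t)/\sqrt t$ is bounded,

$$\omega\le c_1\|T^{1/2}(I-P)T^{1/2}\|=c_1\Delta^2\le C\sqrt\alpha\,\varphi(\alpha).$$

The choice of $\alpha$ means that $1/(n\alpha)=\alpha\varphi^2(\alpha)$, so Lemma 2 gives $\varepsilon\le C\sqrt{\ell\alpha}\,\varphi(\alpha)$. Theorem 1 and (1) now yield the assertion, provided that (4) holds. But

$$\|T_\alpha^{-1/2}(\widehat T-T)T_\alpha^{-1/2}\|\le\varepsilon/\sqrt\alpha\le C\sqrt\ell\,\varphi(\alpha),$$

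and the right-hand side tends to zero as $n\to\infty$. So (4) holds for $n\ge n(\delta)$. This proves the asymptotic rate, with $C$ independent of $\delta$, from Proposition 1 alone.

To cover all $n$ and $\delta$ at once, put $\lambda=\max\{\alpha,C_1\ell/n\}$. We claim that $T_\lambda\preceq2\widehat T_\lambda$ with confidence $1-\delta$, if $C_1$ is large and $n\ge n_0$, where $n_0$ does not depend on $\delta$. For $\lambda\ge\kappa^2$ this is obvious. Otherwise Proposition 2 applies with $L=\kappa^2/\lambda$, because $1/\alpha=\sqrt n\,\varphi(\alpha)\le C\sqrt n$ and

$$(1+L)\log\frac{1+L}\delta\le\frac{2\kappa^2}\alpha\log\frac{2\kappa^2}\alpha+\frac{2\kappa^2n}{C_1}\le\frac nc.$$

If $\lambda=\alpha$, the claim is (4), and we are done. If $\lambda>\alpha$, the claim and (3) give $\|\hat f\|_\rho^2\le2\|B_\lambda^{1/2}\hat f\|^2\le C\lambda/\alpha$, whence

$$\|f-\hat f\|_\rho^2\le C\lambda/\alpha=CC_1\,\ell\,\alpha\varphi^2(\alpha).$$

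Finally, for $n<n_0$ the parameter $\alpha$ is bounded away from zero, and (3) suffices. □

**Remark 1.** The proof in [8] bounds $\|f-\hat f\|_\rho$ with a factor $\log(1/\delta)$, which becomes $\log^2(1/\delta)$ in the excess risk. The proof above gives the first power, as announced in [8, Theorem 3].

**Remark 2.** The covering condition gives $t^{p-1/2}\le C\varphi(t)$. Hence $\alpha\le Cn^{-1/(2p+1)}$ and

$$n^{-p/(2p+1)}\le C(n\alpha)^{-1/2}=C\sqrt\alpha\,\varphi(\alpha).$$

Apply Lemma 3 with $n^{-p/(2p+1)}$ in place of $\alpha$. For fixed $\delta$ and large $n$, it shows that a plain subsample of size

$$m=\big\lceil C\,\ell\,n^{p/(2p+1)}\log n\big\rceil$$

satisfies (10) with confidence $1-\delta$. The cost $O(nm^2)$ of the Nyström method is then subquadratic, without the source condition on the sections $\mathsf K_x$ assumed in [8, Remark 3]. For regression under Hölder source conditions, subsample sizes of this order were found in [5].
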